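# The price of affine decision rules under prescribed information bases

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider uncertain linear programs with fixed recourse and box uncertainty, in which each adjustable variable observes a prescribed subset of the uncertain parameters. We ask by what factor the box must be shrunk, in the worst case, for affine decision rules to do as well as arbitrary rules with the same information. We determine this factor for every information structure when the box is centered at the nominal data or has them as a vertex. Let $G$ be the graph joining the parameters that are observed together. For one-sided perturbations the factor is exactly the fractional chromatic number of $G$. For centered perturbations it is the value of an explicit moment problem and is governed by the Lovász number $\vartheta$ of the complement of $G$. If no variable observes more than $k$ parameters, it lies between $\sqrt{\vartheta}$ and $7\sqrt{k\vartheta}$, and both bounds are attained up to absolute constants. For $k=2$ the upper bound improves to $1+\sqrt{\pi(\vartheta-1)/2}$, and the constant $\pi/2$ is best possible. We illustrate the results on an inventory network.

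**Key words.** Adjustable robust counterpart – affine decision rules – information basis – Lovász number – fractional chromatic number

## 1. Introduction

**Uncertain linear programs with information bases.** Consider the fixed recourse problem

$$\min_{u,v}\left\{c^Tu:\ U(\xi)u+Vv\le b(\xi)\right\},\qquad \xi\in\rho\mathcal X. \tag{1}$$

Here $U(\cdot)$ and $b(\cdot)$ are affine, $\rho>0$ is the perturbation level, and $\mathcal X\subset\mathbf R^L$ is a *box*, that is, a product of $L$ compact nondegenerate intervals containing $0$. The vector $u$ is chosen in advance. Each $v_j$ may depend on the coordinates of $\xi$ in a given set $I_j\subset[L]=\{1,\dots,L\}$, its *information basis*.

Ben-Tal, Goryashko, Guslitzer and Nemirovski [3] associate with (1) the Adjustable Robust Counterpart (ARC) and the Affinely Adjustable Robust Counterpart (AARC). We write $\mathrm{ARC}(\rho)$ for the set of $u$ for which some functions $v_j(\xi_{I_j})$ satisfy the constraints throughout $\rho\mathcal X$. Requiring these functions to be affine defines $\mathrm{AARC}(\rho)$. The AARC is a linear program of polynomial size, whereas the ARC is NP-hard in general.

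**The price of affinity.** For uncertain recourse, [3, Theorem 4.3] measures a semidefinite approximation of the AARC by the factor lost in the perturbation level. We apply this measure to the passage from the ARC to the AARC, and ask how the loss depends on *who observes what*.

*Example 1.1* (cf. [16]). Minimize $u$ subject to $u+v\ge|\xi_1+\xi_2|$ and $u-v\ge|\xi_1-\xi_2|$ on $[-\rho,\rho]^2$. The rule $v=\xi_1\xi_2/\rho$ allows $u=\rho$. For an affine rule, averaging over opposite corners gives $u\pm v(0)\ge2\rho$. So one variable observing two parameters already costs a factor of 2. The question is how such losses accumulate when many bases overlap.

An *information structure* is a family $\mathcal H$ of subsets of $[L]$ that contains all singletons and is closed under taking subsets. Problem (1) is *of type* $\mathcal H$ if every $I_j$ belongs to $\mathcal H$. Throughout, $k$ is the largest size of a member of $\mathcal H$, and $G$ is the graph on $[L]$ whose edges are the two-element members. When $k\le2$ we identify $\mathcal H$ with $G$.

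**Definition.** *The price of affinity $\Omega(\mathcal H,\mathcal X)$ is the infimum of those $\Omega\ge1$ for which*

$$\mathrm{ARC}(\Omega\rho)\subset\mathrm{AARC}(\rho) \tag{2}$$

*holds for all problems of type $\mathcal H$ and all $\rho>0$. We denote it by $\Omega_\pm(\mathcal H)$ for $\mathcal X=[-1,1]^L$ and by $\Omega_+(\mathcal H)$ for $\mathcal X=[0,1]^L$.*

In terms of optimal values, (2) gives

$$\mathrm{Opt}_{\rm ARC}(\rho)\le\mathrm{Opt}_{\rm AARC}(\rho)\le\mathrm{Opt}_{\rm ARC}(\Omega\rho). \tag{3}$$

No assumption is made on the signs of the data or on the number of constraints.

**Earlier work.** Affine rules are optimal in two-stage problems over simplices [5] and in certain one-dimensional multistage problems [6]. Leclère [16] characterizes the two-stage problems in which they are exact for all right-hand sides. Bounds on the ratio of optimal costs, under sign assumptions, are given in [4, 5, 7]. Closest to (2) is the bound of Kulmburg, Schäfer and Althoff [15], of order $\sqrt L$, on the scaling lost by a linear certificate of containment for a zonotope with $L$ generators. These ratio and scaling bounds concern recourse that observes all of $\xi$. The bounds of [14, 17] allow restricted information, but are computed instance by instance. To our knowledge, the worst-case loss has not been studied as a function of the information structure.

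In Section 2 we find an exact formula for $\Omega_\pm(\mathcal H)$. In Section 3 we prove that $\Omega_+(\mathcal H)$ is the fractional chromatic number of $G$, and that the price for any other box lies between these two. Section 4 contains the main estimates, which relate $\Omega_\pm(\mathcal H)$ to the Lovász number. They show that, for centered boxes, a family of information structures admits a dimension-free guarantee if and only if its Lovász numbers are bounded. Section 5 treats an inventory network. Two proofs are deferred to the Appendix.

## 2. The price of affinity for a centered box

Put $\xi^S=\prod_{\ell\in S}\xi_\ell$, and let $\mathcal P(\mathcal H)$ be the space of polynomials $s(\xi)=\sum_{S\in\mathcal H}s_S\xi^S$. We write $s_\ell$ for $s_{\{\ell\}}$ and

$$(\operatorname{lin}s)(\xi)=s_\emptyset+\sum_\ell s_\ell\xi_\ell .$$

These polynomials are multilinear, so they are nonnegative on a box as soon as they are nonnegative at its vertices. The next lemma starts from the box version of the interpolation argument for simplices [5].

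**Lemma 2.1.** *Let $\Omega\ge1$. Suppose that $\operatorname{lin}s\ge0$ on $\Omega^{-1}\mathcal X$ whenever $s\in\mathcal P(\mathcal H)$ is nonnegative on $\mathcal X$. Then (2) holds for all problems of type $\mathcal H$.*

*Proof.* After rescaling $\xi$ we may assume $\Omega\rho=1$. Let $u$ and the rules $v_j$ be feasible on $\mathcal X$. Let $\tilde v_j$ be the multilinear polynomial in $\xi_{I_j}$ that agrees with $v_j$ at the vertices of $\mathcal X$. Each component $s$ of $b(\xi)-U(\xi)u-V\tilde v(\xi)$ belongs to $\mathcal P(\mathcal H)$. It is nonnegative at the vertices, hence on $\mathcal X$. The affine rules $\operatorname{lin}\tilde v_j$ respect the information bases, and their slacks are the functions $\operatorname{lin}s$. So they are feasible on $\Omega^{-1}\mathcal X$. □

Call a random vector $x\in[-1,1]^L$ *$\mathcal H$-neutral with bias $\lambda$* if

$$\mathbf E\,x_\ell=\lambda\quad(\ell\in[L]),\qquad \mathbf E\,x^S=0\quad(S\in\mathcal H,\ |S|\ge2).$$

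**Theorem 2.1.** *Let $\mathcal X=[-1,1]^L$ and*

$$\kappa=\max\Big\{\sum_\ell s_\ell:\ s\in\mathcal P(\mathcal H),\ s\ge0\text{ on }\mathcal X,\ s_\emptyset=1\Big\}. \tag{4}$$

(i) *$\Omega_\pm(\mathcal H)=\kappa$, and (2) holds with $\Omega=\kappa$.*

(ii) *Some problem of type $\mathcal H$, with fewer than $|\mathcal H|$ variables and fewer than $2|\mathcal H|$ constraints, has $\mathrm{Opt}_{\rm ARC}(\rho)=\rho$ and $\mathrm{Opt}_{\rm AARC}(\rho)=\kappa\rho$ for all $\rho>0$.*

(iii) *The largest bias of an $\mathcal H$-neutral vector is $1/\kappa$. It is attained by a vector with values in $\{\pm1\}^L$.*

*Proof.* The coefficient $s_S$ is the average of $s(\xi)\xi^S$ over the vertices. Hence $|s_S|\le s_\emptyset$ for nonnegative $s$, and the maximum in (4) is attained. The polynomial $1+\xi_1$ shows that $\kappa\ge1$. Changing signs of coordinates preserves both $\mathcal P(\mathcal H)$ and nonnegativity, so

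$$\sum_\ell|s_\ell|\le\kappa s_\emptyset\quad\text{for all } s\in\mathcal P(\mathcal H)\text{ nonnegative on }\mathcal X. \tag{5}$$

By Lemma 2.1, (2) holds with $\Omega=\kappa$.

For the converse we use a small linear sample space, as in [19]. Choose $r$ with $|\mathcal H|\le2^r<2|\mathcal H|$. There are $w_1,\dots,w_L\in\mathbf F_2^r$ such that $\sum_{\ell\in S}w_\ell\ne0$ for all nonempty $S\in\mathcal H$, since a random choice fails with probability at most $(|\mathcal H|-1)2^{-r}<1$. Let $\mathcal Y$ be the list of the vectors $y=\big((-1)^{\langle w_\ell,z\rangle}\big)_{\ell}$, $z\in\mathbf F_2^r$. Then $y^S$ averages to zero over $\mathcal Y$ for every nonempty $S\in\mathcal H$.

Let $s$ be optimal in (4). Consider the problem of minimizing the scalar $u$ subject to

$$u+\sum_\ell s_\ell y_\ell\xi_\ell+\sum_{S\in\mathcal H,\,|S|\ge2}s_Sy^Sv_S\ge0,\qquad y\in\mathcal Y, \tag{6}$$

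where $v_S$ has information basis $S$. For $u=\rho$ and $v_S=\rho(\xi/\rho)^S$, the left side equals $\rho\,s(y_1\xi_1/\rho,\dots,y_L\xi_L/\rho)\ge0$. Thus $\mathrm{Opt}_{\rm ARC}(\rho)\le\rho$.

Now let the $v_S$ be affine and feasible at level $\rho$. Put $\xi=-\rho y$ in the constraint indexed by $y$. The term $y^Sv_S(-\rho y)$ is a fixed linear combination of $y^S$ and the $y^{S\setminus\{\ell\}}$, $\ell\in S$. Since $|S|\ge2$, all of these average to zero. Averaging (6) therefore gives $u\ge\kappa\rho$. By (3),

$$\kappa\rho\le\mathrm{Opt}_{\rm AARC}(\rho)\le\mathrm{Opt}_{\rm ARC}(\kappa\rho)\le\kappa\rho$$

for all $\rho$. This proves (ii), and with it (i).

If $x$ is neutral with bias $\lambda$, then $0\le\mathbf E\,s(-x)=1-\lambda\kappa$. Conversely, consider the point with coordinates $1/\kappa$ at the singletons and $0$ at the larger members of $\mathcal H$. Suppose it lies outside the convex hull of the vectors $(x^S)_{\emptyset\ne S\in\mathcal H}$, $x\in\{\pm1\}^L$. Separation gives $s'\in\mathcal P(\mathcal H)$, nonnegative on $\mathcal X$, with $s'_\emptyset+\kappa^{-1}\sum_\ell s'_\ell<0$. This contradicts (5) and proves (iii). □

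For structures on disjoint ground sets, define the *join* $\mathcal H*\mathcal H'=\{S\cup S':S\in\mathcal H,\ S'\in\mathcal H'\}$.

**Lemma 2.2.**

(a) *If a map $\phi$ between the ground sets sends each member of $\mathcal H$ injectively onto a member of $\mathcal H'$, then $\Omega_\pm(\mathcal H)\le\Omega_\pm(\mathcal H')$.*

(b) *$\Omega_\pm(\mathcal H*\mathcal H')=\Omega_\pm(\mathcal H)+\Omega_\pm(\mathcal H')$.*

(c) *The family of all subsets of a $k$-element set has $\Omega_\pm=k$. Hence $\Omega_\pm(\mathcal H)\ge k$ for every $\mathcal H$.*

(d) *The complete graph on $q^2$ vertices has $\Omega_\pm=q$.*

*Proof.* (a) If $x'$ is $\mathcal H'$-neutral, then $x_\ell=x'_{\phi(\ell)}$ defines an $\mathcal H$-neutral vector with the same bias.

(b) The product of two optimal polynomials in (4) gives "$\ge$". For "$\le$", take an optimal polynomial for the join and set each group of variables to zero in turn.

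(c) A single point has price 1. Apply (b), and then (a).

(d) Let $x$ be uniform among the vectors in $\{\pm1\}^{q^2}$ with coordinate sum $q$. Then $\mathbf E\,x_\ell=1/q$. Since $\sum_{i\ne j}x_ix_j=0$, symmetry shows that $x$ is neutral. In the other direction, $1+q^{-1}\sum_\ell\xi_\ell+q^{-2}\sum_{i<j}\xi_i\xi_j$ equals $(q+\sum_\ell\xi_\ell)^2/(2q^2)$ at the vertices. It is therefore feasible in (4), with value $q$. □

## 3. One-sided and general boxes

We use two standard descriptions of the fractional chromatic number $\chi_f(G)$, which are dual linear programs:

- $1/\chi_f(G)$ is the largest $\lambda$ such that some random independent set contains each vertex with probability exactly $\lambda$;
- $\chi_f(G)$ is the largest total of nonnegative vertex weights under which every independent set has weight at most 1.

**Theorem 3.1.** *For every information structure and every box,*

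$$\Omega_\pm(\mathcal H)\le\Omega(\mathcal H,\mathcal X)\le\chi_f(G),$$

*and (2) holds with $\Omega=\chi_f(G)$. For one-sided perturbations, $\Omega_+(\mathcal H)=\chi_f(G)$.*

*Proof.* Let $s\in\mathcal P(\mathcal H)$ be nonnegative on $\mathcal X$, let $\xi\in\mathcal X$, and let $J$ be independent in $G$. Setting the coordinates of $\xi$ outside $J$ to zero gives a point of $\mathcal X$. Every monomial of $s$ of degree at least two vanishes there, so $s_\emptyset+\sum_{\ell\in J}s_\ell\xi_\ell\ge0$. Averaging over an optimal random $J$ gives $(\operatorname{lin}s)(\xi/\chi_f(G))\ge0$. Lemma 2.1 yields the upper bound.

For the lower bound, write $\mathcal X=\prod_\ell[m_\ell-r_\ell,m_\ell+r_\ell]$ and replace $\xi_\ell$ in (6) by $(\xi_\ell-m_\ell)/r_\ell$. Then $u=1$ belongs to $\mathrm{ARC}(1)$. Suppose it belongs to $\mathrm{AARC}(\lambda)$. In the constraint indexed by $y$, put $\xi_\ell=\lambda(m_\ell-r_\ell y_\ell)$. Averaging as before gives $1-\lambda\Omega_\pm(\mathcal H)\ge0$.

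Finally, let $\mathcal X=[0,1]^L$, let $E$ be the edge set of $G$, and let $w$ be optimal vertex weights. Minimize $u$ subject to

$$u-\sum_\ell w_\ell\xi_\ell+\sum_{\{i,j\}\in E}v_{ij}\ge0,\qquad 0\le v_{ij}\le\xi_i,\quad v_{ij}\le\xi_j\quad(\{i,j\}\in E),$$

where $v_{ij}$ has basis $\{i,j\}$. A vertex set spanning $n$ edges becomes independent after at most $n$ vertices are removed, and each vertex has weight at most 1. So the set has weight at most $1+n$. This is the familiar penalty inequality

$$1-\sum_\ell w_\ell x_\ell+\sum_{\{i,j\}\in E}x_ix_j\ge0$$

on $\{0,1\}^L$, and hence on $[0,1]^L$. Thus $u=\rho$, $v_{ij}=\xi_i\xi_j/\rho$ is feasible at level $\rho$.

A feasible affine $v_{ij}$ vanishes at $(0,0)$, $(\rho,0)$ and $(0,\rho)$, hence identically. Taking $\xi=(\rho,\dots,\rho)$ then gives $u\ge\rho\chi_f(G)$. By (3), $\Omega_+(\mathcal H)\ge\chi_f(G)$. □

**Corollary 3.1.** *If $\chi_f(G)=k$, the price equals $k$ for every box. This is so when $\mathcal H$ is generated by nested bases, or by intervals of consecutive indices. For every box, the price is 1 if and only if $k=1$.*

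*Proof.* Combine Theorem 3.1 with Lemma 2.2(c). For nested bases, $G$ is a $k$-clique together with isolated vertices. For intervals, color $\ell$ by its residue modulo $k$. □

*Remark 3.1.* Suppose $\mathcal X\subset\sigma\mathcal X_0$, where $\mathcal X_0=\mathcal X\cap(-\mathcal X)$. Applying Theorem 2.1 to $\mathcal X_0$, after rescaling coordinates, gives $\Omega(\mathcal H,\mathcal X)\le\sigma\Omega_\pm(\mathcal H)$. So $\Omega_\pm$ determines the price up to a constant for all boxes of bounded asymmetry.

## 4. Estimating the price by the Lovász number

Problem (4) has $2^L$ constraints. We now estimate its value by a semidefinite program of order $L$. Assume $k\ge2$, and put

$$\vartheta=\min\left\{t:\ Y\succeq0,\ \ Y_{\ell\ell}=t-1\ \ (\ell\in[L]),\ \ Y_{ij}=-1\text{ on the edges of }G\right\}. \tag{7}$$

This is the Lovász number [18] of the complement of $G$, in the form given in [13]. Summing the entries of $Y$ over a $k$-clique gives $\vartheta\ge k$. The matrix $Y=LI-\mathbf 1\mathbf 1^T$ gives $\vartheta\le L$, and the same clique argument gives equality for the complete graph.

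Let $x$ be $\mathcal H$-neutral with bias $\lambda=1/\Omega_\pm(\mathcal H)$. The matrix $\lambda^{-2}\operatorname{Cov}(x)$ has entries $-1$ on the edges and diagonal entries at most $\lambda^{-2}-1$. After its diagonal is increased, it is feasible in (7) with $t=\lambda^{-2}$. Therefore

$$\Omega_\pm(\mathcal H)\ge\sqrt\vartheta. \tag{8}$$

For the upper bounds, let $h$ be a centered Gaussian vector whose covariance matrix is an optimal $Y$ in (7).

**The case of pairwise information.** Here the hyperplane rounding of Goemans and Williamson [11] suffices. It was applied to (7), for the maximum cut problem, in [2]; see also [1].

**Theorem 4.1.** *If $k=2$, then*

$$\sqrt\vartheta\ \le\ \Omega_\pm(G)\ \le\ 1+\sqrt{\frac{\pi}{2\arcsin\frac1{\vartheta-1}}}\ \le\ 1+\sqrt{\frac\pi2(\vartheta-1)}. \tag{9}$$

*The lower bound is attained by complete graphs on $q^2$ vertices. There is a sequence of graphs with $\vartheta\to\infty$ and $\Omega_\pm/\sqrt\vartheta\to\sqrt{\pi/2}$.*

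*Proof.* Let $\sigma_\ell=\operatorname{sign}h_\ell$, and define $\eta>0$ by $\eta^2=\frac2\pi\arcsin\frac1{\vartheta-1}$. Then $\mathbf E\,\sigma_\ell=0$, and $\mathbf E\,\sigma_i\sigma_j=-\eta^2$ on every edge. Hence $x_\ell=(\eta+\sigma_\ell)/(1+\eta)$ is neutral with bias $\eta/(1+\eta)$. Theorem 2.1(iii) gives $\Omega_\pm(G)\le1+1/\eta$. The lower bound is (8), and the equality case is Lemma 2.2(d). For the last assertion, see the Appendix. □

**The case of larger bases.** Now the moments of all orders $2,\dots,k$ must vanish together, and a constant shift of the signs no longer achieves this. We instead add a common random shift to the coordinates of $h$, chosen so that they become independent on every member of $\mathcal H$. Replacing the sign by a sine then reduces (4) to an inequality in one variable.

**Lemma 4.1.** *Let $\omega>0$, let $F(t)=\sum_{|j|\le k}f_je^{\mathrm ij\omega t}$ be nonnegative on $\mathbf R$, and let $z$ be standard normal. Then*

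$$\mathbf E\,F'(z)\le2\big(\sqrt k+k\omega\big)\,\mathbf E\,F(z).$$

*Proof.* See the Appendix.

A bound of order $\sqrt k$, with an unspecified constant, can also be deduced by Fourier transformation from Erdélyi's inequality for shifted Gaussians [8]. We prove the lemma directly in order to obtain explicit constants.

**Theorem 4.2.** *For every information structure with $k\ge2$,*

$$\max\{k,\sqrt\vartheta\}\ \le\ \Omega_\pm(\mathcal H)\ \le\ 2\sqrt e\,\big(\sqrt{k\vartheta}+k\big)\ \le\ 7\sqrt{k\vartheta}. \tag{10}$$

*In particular $\sqrt\vartheta\le\Omega_\pm(\mathcal H)\le7\vartheta$. So $\Omega_\pm$ is bounded on a family of structures if and only if $\vartheta$ is.*

*Proof.* The first inequality follows from (8) and Lemma 2.2(c). The last follows from $k\le\vartheta$ and $4\sqrt e<7$.

For the middle one, let $s$ be optimal in (4), put $\omega=\vartheta^{-1/2}$, and define

$$F(t)=\mathbf E_h\,s\big(\sin\omega(h_1+t),\dots,\sin\omega(h_L+t)\big).$$

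Since $s$ has degree at most $k$ and is nonnegative on the cube, $F$ satisfies the assumptions of Lemma 4.1.

Let $z$ be standard normal and independent of $h$, and put $g_\ell=\omega(h_\ell+z)$. The $g_\ell$ are jointly Gaussian, with variance $\omega^2(\vartheta-1+1)=1$. On every edge their covariance is $\omega^2(-1+1)=0$. Each $S\in\mathcal H$ is a clique of $G$, so the variables $g_\ell$, $\ell\in S$, are independent and standard normal. As $\mathbf E\sin g_\ell=0$ and $\mathbf E\cos g_\ell=e^{-1/2}$, we get

$$\mathbf E\,F(z)=\sum_{S\in\mathcal H}s_S\prod_{\ell\in S}\mathbf E\sin g_\ell=s_\emptyset=1,$$

$$\mathbf E\,F'(z)=\omega\sum_{S\in\mathcal H}s_S\sum_{\ell\in S}\mathbf E\cos g_\ell\prod_{i\in S\setminus\{\ell\}}\mathbf E\sin g_i=\frac{\omega}{\sqrt e}\sum_\ell s_\ell .$$

Lemma 4.1 now gives $\sum_\ell s_\ell\le2\sqrt e\,(\sqrt k/\omega+k)$. □

The bounds in (10) can differ by a factor of order $\sqrt k$. No estimate in terms of $G$ and $k$ alone can remove this factor.

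**Proposition 4.1.** *Let $2\le k\le L$. Let $\mathcal H_1$ consist of all sets of size at most $k$. Let $\mathcal H_2$ consist of all sets of size at most 2 and all subsets of $[k]$. Both structures have the complete graph, so $\vartheta=L$. Moreover, $\Omega_\pm(\mathcal H_1)\ge\frac14\sqrt{kL}$, whereas $\Omega_\pm(\mathcal H_2)\le3\sqrt L$ if $L\ge k^2$.*

*Proof.* Put $r=\lfloor k/2\rfloor$ and $q=\lfloor\sqrt{L/r}\rfloor$. Then $\mathcal H_1$ contains the join of $r$ complete graphs on $q^2$ vertices. By Lemma 2.2, its price is at least $rq\ge\frac12\sqrt{rL}\ge\frac14\sqrt{kL}$.

The structure $\mathcal H_2$ is contained in the join of the family of all subsets of $[k]$ with the complete graph on the remaining points. By Lemma 2.2 and (9), its price is at most $k+1+\sqrt{\pi L/2}\le3\sqrt L$. □

**Centered versus one-sided perturbations.** The two prices can be far apart even for $k=2$.

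- For the uniform random graph, with probability tending to one, $\vartheta=\Theta(\sqrt L)$ [12] and $\chi_f=\Theta(L/\log L)$. Hence $\Omega_\pm=\Theta(L^{1/4})$ and $\Omega_+=\Theta(L/\log L)$.
- Let $8\mid n$, and join $a,a'\in\{\pm1\}^n$ when they differ in exactly $3n/4$ places. The matrix $Y_{aa'}=2\langle a,a'\rangle/n$ shows that $\vartheta\le3$, so $\Omega_\pm\le1+\sqrt3$. By the Frankl–Rödl theorem [10], independent sets have size at most $(2-\epsilon)^n$ for an absolute $\epsilon>0$. Hence $\Omega_+\ge L^{c}$ for an absolute $c>0$, where $L=2^n$.
- By (9), $\Omega_\pm(G)$ can be approximated within a constant factor in polynomial time. In contrast, approximating $\Omega_+(G)$ within $L^{1-\epsilon}$ is NP-hard for every $\epsilon>0$. Indeed, this holds for the chromatic number [20], which is within a factor $1+\ln L$ of $\chi_f$.

*Remark 4.1.* Neither standing assumption can simply be dropped, even for $k=1$. With uncertain recourse, the equation $(2+\xi)v=1$ is solvable on $[-1,1]$ but has no affine solution at any positive level. On the Euclidean ball of radius $\rho$, minimizing $u$ subject to $v_\ell\ge|\xi_\ell|$ and $\sum_\ell v_\ell\le u$ gives $\rho\sqrt L$ with the rules $v_\ell=|\xi_\ell|$, and $\rho L$ with affine rules.

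## 5. Example: an inventory network

**The model.** We extend the inventory model of [3] to several warehouses. They are the vertices of a graph $N$ without isolated vertices, and each edge $f$ is a factory supplying its two endpoints. In period $t=1,\dots,T$, warehouse $w$ faces the demand $d_{wt}=d^*_{wt}(1+\xi_{wt})$ and receives $p_{fw}(t)$ units from factory $f$. With unit costs $c_f(t)$, capacities $P_f(t)$ and $Q_f$, and initial stocks $V_w^0$, we minimize $u$ subject to

$$\begin{aligned}
&\sum_{t}\sum_f\sum_{w\in f}c_f(t)p_{fw}(t)\le u,\\
&p_{fw}(t)\ge0,\qquad\sum_{w\in f}p_{fw}(t)\le P_f(t),\qquad\sum_t\sum_{w\in f}p_{fw}(t)\le Q_f,\\
&V_{\min}\le V^0_w+\sum_{r\le t}\Big(\sum_{f\ni w}p_{fw}(r)-d_{wr}\Big)\le V_{\max}.
\end{aligned}$$

Each factory knows only the demands at its own two warehouses during the preceding $\tau$ periods, where $1\le\tau<T$. Let $\mathcal H$ be the structure generated by these bases. Then $k=2\tau$.

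**Proposition 5.1.** *We have $\Omega_+(\mathcal H)=\tau\chi_f(N)$ and $2\tau\le\Omega_\pm(\mathcal H)\le\tau\,\Omega_\pm(N)$. If $N$ is 4-colorable, in particular if it is planar, then $\Omega_\pm(\mathcal H)=2\tau$.*

*Proof.* The map $(w,t)\mapsto(w,t\bmod\tau)$ sends each member of $\mathcal H$ injectively onto a member of the join of $\tau$ copies of $N$. Lemma 2.2(a)–(c) gives the bounds on $\Omega_\pm(\mathcal H)$. A 4-coloring maps $N$ into the complete graph on four vertices, whose price is 2 by Lemma 2.2(d).

Let $N_\tau$ be obtained from $N$ by replacing each vertex with a $\tau$-clique and each edge with a complete bipartite graph. The map above is a homomorphism from $G$ to $N_\tau$, and the periods $1,\dots,\tau$ induce a copy of $N_\tau$ in $G$. So $\chi_f(G)=\chi_f(N_\tau)$.

An independent set of $N_\tau$ consists of one copy of each vertex of an independent set of $N$. Choosing the copies at random shows that $\chi_f(N_\tau)\le\tau\chi_f(N)$. Repeating optimal vertex weights on all copies gives the reverse inequality. Now apply Theorem 3.1. □

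**Interpretation.** Take a planar network with a memory of one period. The guaranteed cost of the best affine policy under $\pm10\%$ demand uncertainty is at most that of any policy with the same information under $\pm20\%$. This holds for all costs and capacities, every horizon and any number of warehouses. The factors in Proposition 5.1 are exact over all linear programs with these information bases. We do not claim that inventory problems attain them.

## Appendix

**Proof of Lemma 4.1.** Put $q=e^{\omega^2}$, $x_j=q^j$ and $e_j(t)=q^{j^2/2}e^{\mathrm ij\omega t}$. By the Fejér–Riesz theorem, $F=|P|^2$ with $P=\sum_{j=0}^kc_je_j$. For the inner product $\langle f,g\rangle=\mathbf E\,f(z)\overline{g(z)}$ we have

$$\langle e_j,e_l\rangle=q^{jl},\qquad e_j'=\frac{\mathrm i}{\omega}(\ln x_j)\,e_j .$$

We first factor this Gram matrix; the factorization is the one underlying the Rogers–Szegő polynomials. Let

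$$N_r(x)=\prod_{\nu=0}^{r-1}(x-x_\nu),\qquad d_r=N_r(x_r)=q^{r^2}\prod_{\nu=1}^r(1-q^{-\nu})>0 .$$

The divided difference of $x^l$ at $x_0,\dots,x_r$ is $\sum_{\nu\le r}x_\nu^l\big/\prod_{\mu\le r,\,\mu\ne\nu}(x_\nu-x_\mu)$. Since $x_\nu^l=x_l^\nu$, it is a polynomial in $x_l$ of degree $r$, with leading coefficient $1/d_r$. It vanishes for $l<r$, so it equals $N_r(x_l)/d_r$. Newton's interpolation formula for $x^l$, evaluated at $x_j$, now gives

$$q^{jl}=\sum_{r=0}^k\frac{N_r(x_j)N_r(x_l)}{d_r},\qquad0\le j,l\le k .$$

Define

$$a_r=d_r^{-1/2}\sum_jc_jN_r(x_j),\qquad a_r'=d_r^{-1/2}\sum_jc_j(\ln x_j)N_r(x_j).$$

Then

$$\mathbf E\,F(z)=\|a\|^2,\qquad\mathbf E\,F'(z)=2\operatorname{Re}\langle P',P\rangle=\frac2\omega\operatorname{Re}\Big(\mathrm i\sum_ra_r'\bar a_r\Big). \tag{11}$$

Let $\Delta_{rl}$ be the divided difference of $\ln$ at $x_r,\dots,x_l$. We have

$$N_r(x_j)\ln x_j=\sum_{l=r}^k\Delta_{rl}N_l(x_j),\qquad0\le j\le k .$$

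For $j\ge r$ this is Newton's formula at the nodes $x_r,\dots,x_k$, multiplied by $N_r(x_j)$. For $j<r$ both sides vanish. Hence $a_r'=(\ln x_r)a_r+(Ma)_r$, where $M_{rl}=\Delta_{rl}\sqrt{d_l/d_r}$ for $l>r$ and $M_{rl}=0$ otherwise. The real diagonal part contributes nothing to (11), so

$$\mathbf E\,F'(z)\le\frac2\omega\|M\|\,\mathbf E\,F(z). \tag{12}$$

Let $n=l-r\ge1$, $\gamma=q^{(r+l)/2}$ and $\beta=\sqrt{1-q^{-k}}$. We use the representation $\ln x=\int_0^\infty\big(\frac1{1+t}-\frac1{x+t}\big)dt$ and the inequality $(t+x_\nu)(t+x_{r+l-\nu})\ge(t+\gamma)^2$. They give

$$|\Delta_{rl}|=\int_0^\infty\frac{dt}{\prod_{\nu=r}^l(t+x_\nu)}\le\int_0^\infty\frac{dt}{(t+\gamma)^{n+1}}=\frac1{n\gamma^n}.$$

Also $\sqrt{d_l/d_r}\le q^{(l^2-r^2)/2}\beta^n=\gamma^n\beta^n$. Thus the $n$-th superdiagonal of $M$ has operator norm at most $\beta^n/n$, and

$$\|M\|\le-\ln(1-\beta)=\ln(1+\beta)+k\omega^2\le\omega\sqrt k+k\omega^2 .$$

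Here we used $1-\beta^2=e^{-k\omega^2}$ and $\beta^2\le k\omega^2$. Substituting into (12) completes the proof. □

**Proof of the last assertion of Theorem 4.1.** The construction follows the idea of Feige and Schechtman [9]. We also bound the degrees, so that the equalities in (7) can be met exactly. Let $p\ge2$ be an integer and $\delta=1/p$. The symbol $o(1)$ refers to $p\to\infty$.

*Step 1: a distribution on pairs.* On $\Sigma=\{\pm1\}^p$ with the uniform measure, put $\varphi(\sigma)=p^{-1/2}\sum_i\sigma_i$. Since $\varphi^2\le p$, the function $1-\delta\varphi(\sigma)\varphi(\sigma')$ is a probability density on $\Sigma^2$ with uniform marginals. Let $A=\Sigma^n$, and let $(a,a')\in A^2$ consist of $n$ independent pairs with this density.

For $f:A\to\{\pm1\}$ put $\hat f(R)=\mathbf E\,f(a)\prod_{i\in R}\varphi(a_i)$. Expanding the product density and using Bessel's inequality gives

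$$\mathbf E\,f(a)f(a')=\sum_{R\subset[n]}(-\delta)^{|R|}\hat f(R)^2\ge\hat f(\emptyset)^2-\delta\sum_i\hat f(\{i\})^2-\delta^3 .$$

Moreover, $\sum_i\hat f(\{i\})^2\le\max_{\|\theta\|_2=1}\big(\mathbf E|\sum_i\theta_i\varphi(a_i)|\big)^2$. The inner sum is a linear combination of independent signs, with variance 1 and coefficients at most $p^{-1/2}$ in absolute value. By the central limit theorem and uniform integrability, its mean absolute value is $\sqrt{2/\pi}+o(1)$, uniformly in $n$ and $\theta$. Hence, uniformly in $n$ and $f$,

$$\mathbf E\,f(a)f(a')\ge\hat f(\emptyset)^2-\big(2/\pi+o(1)\big)\delta . \tag{13}$$

*Step 2: a graph of bounded degree.* Put $d=4p^4$, $D=400dp^2$, $\epsilon=\delta/(D+2)$ and $\Phi(a)=n^{-1/2}(\varphi(a_i))_{i\le n}$. Call a pair *typical* if

$$\|\Phi(a)\|^2\le1+\epsilon,\qquad\|\Phi(a')\|^2\le1+\epsilon,\qquad|\langle\Phi(a),\Phi(a')\rangle+\delta|\le\epsilon .$$

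A typical pair has negative inner product, so its endpoints are distinct. By the law of large numbers, we can fix $n$ so that a pair is atypical with probability at most $\delta^2/100$.

Draw $d|A|$ independent pairs. By Hoeffding's inequality, with probability at least $1-2^{|A|}e^{-2|A|}>1/2$, the sample mean of $f(a)f(a')$ is at least its expectation minus $\delta^2$ for every $f$.

Discard a pair if it is atypical or shares an endpoint with more than $D$ other pairs. The expected number of other pairs meeting a given one is at most $4d$. By Markov's inequality, each pair is therefore discarded with probability at most $\delta^2/50$. So the discarded fraction is at most $\delta^2$ with probability at least $49/50$.

Fix a sample with both properties, and let $G$ be the graph on $A$ formed by the retained pairs. Its degrees are at most $D+1$.

*Step 3: the Lovász number and the price.* Take the Gram matrix of the vectors $\Phi(a)$, using the zero vector at isolated vertices. Change its entries on edges to $-\delta$ and its diagonal entries to $1+\delta$. Each edge entry changes by at most $\epsilon$, and each diagonal entry increases by at least $(D+1)\epsilon$. The change is diagonally dominant, so the new matrix is positive semidefinite. Dividing it by $\delta$ shows that $\vartheta\le p+2$.

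Let $x\in\{\pm1\}^A$ be $G$-neutral with bias $\lambda=1/\Omega_\pm(G)$. The sample mean of $\mathbf E\,x_ax_{a'}$ is at most $\delta^2$, because retained pairs contribute zero. On the other hand, apply (13) to each realization of $x$, viewed as a function on $A$. Taking expectations and using Jensen's inequality gives

$$\delta^2\ge\lambda^2-\big(2/\pi+o(1)\big)\delta-\delta^2 .$$

Thus $\Omega_\pm(G)\ge(1-o(1))\sqrt{\pi p/2}$. Together with $\vartheta\le p+2$ and (9), this gives $\vartheta\to\infty$ and $\Omega_\pm(G)/\sqrt\vartheta\to\sqrt{\pi/2}$. □

## References

1. Alon, N., Makarychev, K., Makarychev, Y., Naor, A.: "Quadratic forms on graphs." Invent. Math. **163**, 499–522 (2006)
2. Balla, I., Janzer, O., Sudakov, B.: "On MaxCut and the Lovász theta function." arXiv:2305.18252 (2023)
3. Ben-Tal, A., Goryashko, A., Guslitzer, E., Nemirovski, A.: "Adjustable robust solutions of uncertain linear programs." Math. Program. **99**, 351–376 (2004)
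4. Bertsimas, D., Bidkhori, H.: "On the performance of affine policies for two-stage adaptive optimization: a geometric perspective." Math. Program. **153**, 577–594 (2015)
5. Bertsimas, D., Goyal, V.: "On the power and limitations of affine policies in two-stage adaptive optimization." Math. Program. **134**, 491–531 (2012)
6. Bertsimas, D., Iancu, D.A., Parrilo, P.A.: "Optimality of affine policies in multistage robust optimization." Math. Oper. Res. **35**, 363–394 (2010)
7. El Housni, O., Goyal, V.: "On the optimality of affine policies for budgeted uncertainty sets." Math. Oper. Res. **46**, 674–711 (2021)
8. Erdélyi, T.: "Bernstein-type inequalities for linear combinations of shifted Gaussians." Bull. London Math. Soc. **38**, 124–138 (2006)
9. Feige, U., Schechtman, G.: "On the optimality of the random hyperplane rounding technique for MAX CUT." Random Struct. Algorithms **20**, 403–440 (2002)
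10. Frankl, P., Rödl, V.: "Forbidden intersections." Trans. Amer. Math. Soc. **300**, 259–286 (1987)
11. Goemans, M.X., Williamson, D.P.: "Improved approximation algorithms for maximum cut and satisfiability problems using semidefinite programming." J. ACM **42**, 1115–1145 (1995)
12. Juhász, F.: "The asymptotic behaviour of Lovász' ϑ function for random graphs." Combinatorica **2**, 153–155 (1982)
13. Karger, D., Motwani, R., Sudan, M.: "Approximate graph coloring by semidefinite programming." J. ACM **45**, 246–265 (1998)
14. Kuhn, D., Wiesemann, W., Georghiou, A.: "Primal and dual linear decision rules in stochastic and robust optimization." Math. Program. **130**, 177–209 (2011)
15. Kulmburg, A., Schäfer, L., Althoff, M.: "Approximability of the containment problem for zonotopes and ellipsotopes." arXiv:2404.11185 (2024)
16. Leclère, V.: "When is affine recourse universally exact in two-stage robust linear programs?" arXiv:2612.13389 (2026)
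17. Lin, W., Bitar, E.: "A convex information relaxation for constrained decentralized control design problems." arXiv:1708.03991 (2017)
18. Lovász, L.: "On the Shannon capacity of a graph." IEEE Trans. Inform. Theory **25**, 1–7 (1979)
19. Schulman, L.J.: "Sample spaces uniform on neighborhoods." In: Proc. 24th ACM Symposium on Theory of Computing, 1992, pp. 17–25
20. Zuckerman, D.: "Linear degree extractors and the inapproximability of Max Clique and Chromatic Number." Theory Comput. **3**, 103–128 (2007)
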